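# The Limits of Sequential Batch Learning with Temporally Dependent Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han et al. showed that a $d$-dimensional linear contextual bandit with $K$ actions and i.i.d. Gaussian contexts can be learned in $M$ batches with regret of order $T^{1/(2-2^{1-M})}$. We determine how far their assumption of independence across time can be weakened. We keep the law of each round's contexts and allow an arbitrary stationary autocorrelation.

Let $q=\lceil d/K\rceil$. For fixed $d$ and $K$, we prove that every algorithm with a static grid has worst-case regret
$$\Omega\Big(T^{1/(2-(1-\frac1{2q})^{M-1})}\Big),$$
and we match this bound up to logarithmic factors. For $M\ge2$, the i.i.d. exponent therefore survives if and only if $K\ge d$. When the dimension grows, there is a threshold at $q$ batches, up to logarithmic factors. Below it, even adaptive grids beat random play by at most a constant factor. Above it, a static grid attains regret $\tilde O(\sqrt{dT})$. Finally, two examples show that polynomially many batches can be necessary once either stationarity or joint Gaussianity is dropped.

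## 1 Introduction

Personalized decisions are often made in a few large waves. A clinical trial treats a whole cohort before reading its outcomes, and a marketing campaign sends many offers before any response returns. Linear contextual bandits with batched feedback model such problems, and the basic design question is how many waves are needed.

Han et al. (2020) gave two very different answers. With adversarial contexts, a schedule fixed in advance needs about $\sqrt T$ batches to reach the fully online regret over $T$ rounds. With i.i.d. Gaussian contexts, about $\log_2\log T$ batches suffice. They extend the second result to correlated actions, action-dependent parameters and non-Gaussian laws. Every one of these extensions retains independence across time.

In applications, the arriving population drifts without being chosen by an adversary. Patient mixes follow the seasons, and product attributes persist from one week to the next. This paper asks how much of the i.i.d. guarantee holds for such arrivals.

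### 1.1 Related Prior Work

The exponent $1/(2-2^{1-M})$ first appeared for multi-armed bandits (Perchet et al., 2016; Gao et al., 2019). After Han et al. (2020), which is the closest work to ours, the theory was extended to general i.i.d. contexts by Ruan et al. (2021) and Zhang et al. (2021), and to sparse models by Ren and Zhou (2024). In these results the $\log\log T$ batch count does not grow with the dimension.

If the learner may end a batch in reaction to the contexts, then $\tilde O(d)$ batches suffice even against an adversary (Abbasi-Yadkori et al., 2011; Ruan et al., 2021). Ruan et al. show that this is nearly tight for adversarial contexts. Our upper bounds use schedules fixed in advance.

Temporally dependent contexts have been studied under mixing or forgetting conditions (Buyukkalayci et al., 2026; Li and Stoltz, 2026). We know of no earlier characterization of the trade-off between batches and regret for stationary dependent contexts, and we impose no mixing condition.

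### 1.2 Our Contributions

First, we find the minimax exponent of $T$ for stationary Gaussian contexts, for every $M$ and all $d,K\ge2$ (Theorem 1). For example, with two actions, ten features and three batches, the exponent rises from $4/7\approx0.57$ to $1/1.19\approx0.84$. The $\log\log T$ batch count survives arbitrary memory, but it is multiplied by a factor between $q$ and $1.39q$.

Second, we show that the dependence on $d/K$ is present at horizons polynomial in $d$ (Theorem 2). This lower bound holds for a single known autocorrelation and for adaptive grids.

Third, we show that neither stationarity nor joint Gaussianity can be removed from these upper bounds (Proposition 1).

Several tools come from earlier work. Hiding a direction until a batch begins is the idea of the adversarial lower bound of Han et al. We show that a stationary Gaussian process does this by itself, and we find for how long. Our upper bound uses volume sampling (Deshpande et al., 2006) and a growth inequality for exponential sums in the style of Turán (1984); see R. Zhang (2026) for recent continuous-time bounds. Avron et al. (2019) used frequency selection, and also monotonicity in the window length, to bound leverage scores inside an observation window. We use both ideas outside the window and for a random design. Exploring in inverse proportion to an estimated gap goes back to Abe and Long (1999), and our margin argument is in the spirit of Goldenshluger and Zeevi (2013).

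## 2 Problem Formulation

### 2.1 Notation

Throughout, $d,K\ge2$ and $T\ge d^2$. We write $[n]=\{1,\dots,n\}$, use $\|\cdot\|$ for Euclidean and operator norms, and set
$$q=\Big\lceil\frac dK\Big\rceil,\qquad \beta=1-\frac1{2q},\qquad \gamma_M=\frac1{2-\beta^{M-1}},\qquad L=\lceil\log(KT)\rceil\ge3 .$$
For $K$ independent standard Gaussians, $G_K$ is the expected maximum and $\bar G_K^2$ is the expected maximum of their squares. Both $G_K$ and $\bar G_K$ are $\Theta(\sqrt{\log K})$. The constants $c,C>0$ may change from line to line and are universal unless stated otherwise. Tildes hide powers of $L$.

### 2.2 Decision Procedure, Batches and Regret

In round $t$ the learner sees $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$, chooses $a_t\in[K]$ and earns $r_t=x_{t,a_t}^\top\theta+\xi_t$. The unknown parameter satisfies $\|\theta\|\le1$. The noises are independent, centered, $1$-sub-Gaussian and independent of the contexts. In all lower bounds they are standard Gaussian.

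A grid $0=t_0<t_1<\dots<t_M=T$ divides the rounds into batches; fewer than $M$ batches may be used. An action in $(t_{m-1},t_m]$ may depend on the contexts seen so far, on internal randomness and on $r_1,\dots,r_{t_{m-1}}$. A *static* grid is deterministic, as in Han et al. In an *adaptive* grid, $t_m$ may depend on these same rewards, on internal randomness and on the entire context sequence. The regret is
$$R_T=\sum_{t=1}^T\Big(\max_a x_{t,a}^\top\theta-x_{t,a_t}^\top\theta\Big).$$

### 2.3 Independent Contexts versus Stationary Contexts

**Assumption 1.** The contexts are centered and jointly Gaussian, with
$$\mathbb E[x_{s,a}x_{t,b}^\top]=\rho(s-t)\,\mathbf 1\{a=b\}\,\Sigma .$$
Here $0\prec\Sigma\preceq I/d$, and $\rho:\mathbb Z\to\mathbb R$ is any positive semidefinite function with $\rho(0)=1$.

The choice $\rho(h)=\mathbf 1\{h=0\}$ gives the stochastic model of Han et al. For well-conditioned $\Sigma$, their Theorem 2 gives the minimax regret $\tilde\Theta\big(\sqrt{dT}\,(T/d^2)^{1/(2(2^M-1))}\big)$ in that model. Changing $\rho$ does not change the law of any single round.

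### 2.4 Intuition of Technical Results

Take $K=2$, $d=3$ and $M=2$, and let the contexts move smoothly, so that $x_{t,a}\approx g_{0,a}+(t/T)g_{1,a}$ for small $t/T$. During a first batch of length $n$, the direction orthogonal to $g_{0,1}$ and $g_{0,2}$ appears with amplitude only $n/T$. A parameter of size $T/n^{3/2}$ goes undetected in that direction, yet it matters throughout the second batch. Balancing $n$ against $T^2/n^{3/2}$ gives regret $T^{4/5}$, whereas i.i.d. contexts give $T^{2/3}$.

In general, the first $q-1$ Taylor coefficients of the $K$ trajectories span fewer than $d$ dimensions. Some direction therefore vanishes to order $q-1$, and batch $m$ can cost $t_m^q/t_{m-1}^{q-1/2}$. The upper bound shows that no autocorrelation is worse.

## 3 Learning in a Fixed Dimension

### 3.1 Main Results

**Theorem 1.** There are constants $c,C>0$, depending only on $d$ and $K$, such that the following hold for all $T\ge d^2$ and $M\ge1$.

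1. There is an algorithm with a static grid of at most $M$ batches, which knows neither $\rho$ nor $\Sigma$, such that under Assumption 1,
$$\sup_{\rho,\Sigma,\theta}\mathbb E[R_T]\le C\,ML^5\,T^{\gamma_M}.$$
2. Conversely, for $\Sigma=I/d$, every algorithm with a static grid of at most $M$ batches satisfies
$$\sup_{\rho,\theta}\mathbb E[R_T]\ge c\,T^{\gamma_M}.$$
This holds even if $\rho(h)=e^{-\omega^2h^2/2}$ and $\omega$ is revealed once the grid is fixed.

Since $\beta^{M-1}/4\le\gamma_M-1/2\le\beta^{M-1}/2$, we obtain the following.

**Corollary 1.** For fixed $d$ and $K$, the number of static batches necessary and sufficient for regret $\tilde O(\sqrt T)$ under Assumption 1 is
$$(1+o(1))\,\frac{\log\log T}{\log\frac{2q}{2q-1}} .$$

### 3.2 A Sequential Batch Algorithm with Nested Exploration

When contexts persist, a greedy learner may observe only one trajectory for a long time. Our algorithm therefore samples all actions, at a rate inversely proportional to the estimated spread of the rewards.

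**Algorithm 1.** The inputs are a grid and a budget $B$. Draw independent variables $U_t$ uniform on $[0,1]$ and $b_t$ uniform on $[K]$. In the first batch, set $p_t=1$ and play $b_t$. In batch $m\ge2$, put $n=t_{m-1}$ and proceed as follows.

1. Let $D=\{s\le n:U_s\le\min_{s'\le n}p_{s'}\}$, and compute
$$A=I+\sum_{s\in D}x_{s,b_s}x_{s,b_s}^\top,\qquad \hat\theta=A^{-1}\sum_{s\in D}r_sx_{s,b_s}.$$
2. In round $t$, compute
$$\varepsilon_t=5\sqrt L\max_a\sqrt{x_{t,a}^\top A^{-1}x_{t,a}},\qquad \hat W_t=\max_{a,b}(x_{t,a}-x_{t,b})^\top\hat\theta .$$
3. Set $p_t=1$ if $\hat W_t\le4\varepsilon_t$, and $p_t=\min\{1,B/(t\hat W_t)\}$ otherwise.
4. Play $b_t$ if $U_t\le p_t$. Otherwise play a maximizer of $x_{t,a}^\top\hat\theta$.

Every $s\in D$ has $a_s=b_s$. The set $D$ also belongs to a chain of at most $n+1$ sets determined by $(U_s)$ alone, so a union bound replaces sample splitting.

### 3.3 Regret Analysis for the Upper Bound

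Put $\sigma=\|\Sigma^{1/2}\theta\|\le d^{-1/2}$; we may assume $\sigma>0$. Let $\Delta_t$ be the gap between the two largest mean rewards in round $t$. Define
$$z_{t,a}=\Sigma^{-1/2}x_{t,a},\qquad S_n=KI+\sum_{s\le n}\sum_{a}z_{s,a}z_{s,a}^\top,\qquad H_n(t)=Kn\max_a z_{t,a}^\top S_n^{-1}z_{t,a}.$$
The quantity $H_n(t)$ measures how poorly the first $n$ rounds cover round $t$. Let $k_0=\lceil100(d+L)/K\rceil$.

**Lemma 1.** If $k_0L\le n\le T$ and $1\le t\le n+n/(k_0L)$, then $H_n(t)\le CdL^2$ with probability at least $1-2T^{-3}$.

**Lemma 2.** Suppose that $B\ge\sqrt{dT}$, $t_1\ge d\sqrt T$ and $T\ge C_0L^7$, where $C_0$ is a large universal constant. For each round $t$ of each batch $m\ge2$, let $\bar H_t\ge0$ be a random variable with $\mathbb P(H_{t_{m-1}}(t)>\bar H_t)\le2T^{-3}$, and put
$$\eta_t=200L\sqrt{\frac{\bar H_t}{\min\{t_{m-1},B/\sigma\}}}.$$
Then Algorithm 1 satisfies
$$\mathbb E[R_T]\le CL\Big(\frac{t_1}{\sqrt d}+B\Big)+\sum_{t>t_1}\mathbb E\big[\eta_t\mathbf 1\{\Delta_t\le\eta_t\}\big].$$

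Both lemmas are proved in Appendix B. Appendix C bounds $H_n(t)$ for $t$ much larger than $n$ and completes the proof of Statement 1.

### 3.4 Regret Analysis for the Lower Bound

All our hard instances have the form
$$x_{t,a}=\sum_j\phi_j(t)\,g_{j,a},\qquad \sum_j\phi_j(t)^2=1, \tag{1}$$
where the $g_{j,a}$ are independent $\mathcal N(0,I/d)$ vectors and the $\phi_j$ are deterministic.

**Lemma 3.** Let the contexts satisfy (1), and let $\theta$ be uniform on the sphere of radius $\sigma\sqrt d\le1$. Fix a finite index set $J$ and put $\zeta(s)=\sum_{j\notin J}\phi_j(s)^2$. If an action $a$ is a function of all the contexts, internal randomness and the first $n$ rewards, then
$$\mathbb E\Big[\max_bx_{t,b}^\top\theta-x_{t,a}^\top\theta\Big]\ge\sigma G_K\Big(1-\sqrt{\tfrac{K|J|}d}-\sqrt{1-\zeta(t)}\Big)-\sigma^2\bar G_K^2\Big(\sum_{s\le n}\zeta(s)\Big)^{1/2}.$$

*Proof.* Let $\theta'$ be the projection of $\theta$ onto the span of $g_J=(g_{j,b})_{j\in J,\,b\in[K]}$, and let $\theta''=\theta-\theta'$. The oracle earns $\sigma G_K$ in expectation. We bound what the learner earns from each component.

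For the first component,
$$x_{t,b}^\top\theta'=\sum_{j\in J}\phi_j(t)g_{j,b}^\top\theta+\sum_{j\notin J}\phi_j(t)g_{j,b}^\top\theta' .$$
Given $\theta$, the first sums are i.i.d. centered Gaussians over $b$, with variance $\sigma^2(1-\zeta(t))$. Given $(\theta,g_J)$, the second sums are i.i.d. centered Gaussians with variance at most $\|\theta'\|^2/d$. Since $\mathbb E\|\theta'\|^2\le\sigma^2K|J|$,
$$\mathbb E\max_bx_{t,b}^\top\theta'\le\sigma G_K\Big(\sqrt{1-\zeta(t)}+\sqrt{K|J|/d}\Big).$$

For the second component, let $Y_s=\max_b|x_{s,b}^\top\theta''|$. Only indices outside $J$ contribute to $Y_s$, so conditioning on $(\theta,g_J)$ gives $\mathbb EY_s^2\le\sigma^2\bar G_K^2\zeta(s)$.

Consider the experiment in which rewards are generated from $\theta'$ instead of $\theta$. Given all the $g_{j,b}$, the pairs $(\theta',\theta'')$ and $(\theta',-\theta'')$ have the same law. Hence $x_{t,a}^\top\theta''$ has mean zero in that experiment.

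Now condition on $\theta$, all the $g_{j,b}$ and the internal randomness. By the chain rule, the Kullback–Leibler divergence between the laws of the first $n$ rewards in the two experiments is at most $\frac12\sum_{s\le n}Y_s^2$. By Pinsker's inequality, their total variation distance is at most $\frac12(\sum_{s\le n}Y_s^2)^{1/2}$. The Cauchy–Schwarz inequality then gives
$$\mathbb E[x_{t,a}^\top\theta'']\le\mathbb E\Big[Y_t\Big(\sum_{s\le n}Y_s^2\Big)^{1/2}\Big]\le\sigma^2\bar G_K^2\Big(\sum_{s\le n}\zeta(s)\Big)^{1/2}.\qquad\square$$

*Proof of Theorem 1, Statement 2.* Constants here depend on $d$ and $K$. In (1), take
$$\phi_j(s)=e^{-\omega^2s^2/2}\,\frac{(\omega s)^j}{\sqrt{j!}},\qquad j\ge0 .$$
Then $\sum_j\phi_j(s)\phi_j(t)=e^{-\omega^2(s-t)^2/2}$, so Assumption 1 holds. Let $R$ be the supremum of the expected regret over $\omega$ and $\theta$. Lemma 3 with $J=\emptyset$, $n=T$ and $\sigma=c/\sqrt T$ gives $R\ge c\sqrt T$.

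Consider a batch with $t_m\ge2t_{m-1}$, and put $n=t_{m-1}$. Let $J=\{0,\dots,q-2\}$, which is empty if $q=1$. Then $K|J|\le d-1$, so $1-\sqrt{K|J|/d}\ge1/(2d)$. The numbers $\phi_j(s)^2$ are Poisson probabilities, and so
$$\zeta(s)=\mathbb P\big(\mathrm{Poisson}(\omega^2s^2)\ge q-1\big)\le(\omega s)^{2q-2}.$$
Take $\omega=C_1/t_m$, with $C_1=C_1(d,K)$ so large that $\sqrt{1-\zeta(t)}\le1/(4d)$ for all $t>t_m/2$. By Lemma 3, each round in $(t_m/2,t_m]$ has expected regret at least
$$\frac{\sigma G_K}{4d}-\sigma^2\bar G_K^2\sqrt n\,(C_1n/t_m)^{q-1}.$$
Choose $\sigma=c\min\{1,t_m^{q-1}/n^{q-1/2}\}$, where the minimum is $1$ if $n=0$. This yields
$$R\ge c\min\big\{t_m,\;t_m^q/t_{m-1}^{q-1/2}\big\}.$$

Put $\bar R=R/c$, with $c$ small enough that $\bar R\ge\sqrt T$. Every batch satisfies
$$t_m\le\max\{2t_{m-1},\bar R,\bar R^{1/q}t_{m-1}^\beta\}\le\max\{\bar R,\,2\bar R^{1/q}t_{m-1}^\beta\},$$
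where the second step uses $t_{m-1}\le\bar R^2$. Since $2\cdot4^{q\beta}=4^q$ and $1/q+2\beta=2$, induction gives $t_m\le4^q\bar R^{\,2-\beta^{m-1}}$. At the last batch, this gives $\bar R\ge(T/4^q)^{\gamma_M}\ge4^{-q}T^{\gamma_M}$. $\square$

## 4 Learning in a Growing Dimension

The constants in Theorem 1 depend on $d$, and its hard autocorrelation depends on the grid. The next theorem has neither limitation.

### 4.1 Main Results

**Theorem 2.** There are universal constants $c,C>0$ such that the following hold.

1. There is an algorithm with a static grid of at most $C(q+L)L^2$ batches, which knows neither $\rho$ nor $\Sigma$, such that under Assumption 1,
$$\sup_{\rho,\Sigma,\theta}\mathbb E[R_T]\le CL^5\sqrt{dT}.$$
2. Conversely, there is an autocorrelation $\rho$, depending only on $(d,K,T)$, such that for $\Sigma=I/d$, every algorithm with an adaptive grid of $M\le cd/(KL)$ batches satisfies
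$$\sup_\theta\mathbb E[R_T]\ge c\,T\sqrt{\frac{\log K}{d}} .$$

Uniformly random play has regret at most $G_KT/\sqrt d$. Statement 2 therefore says that, with so few batches, learning gains only a constant factor.

**Corollary 2.** Let $K\le d$ and $T\ge d^{2+\epsilon}$ for a fixed $\epsilon>0$. Under Assumption 1, $\tilde\Theta(d/K)$ batches are necessary and sufficient for regret $\tilde O(\sqrt{dT})$, for static and adaptive grids alike.

### 4.2 Regret Analysis for the Upper Bound

*Proof of Theorem 2, Statement 1.* If $T<C_0L^7$, random play in one batch suffices. Otherwise, run Algorithm 1 with
$$B=\sqrt{dT},\qquad t_1=\lceil d\sqrt T\rceil,\qquad t_m=\min\big\{T,\;t_{m-1}+\lfloor t_{m-1}/(k_0L)\rfloor\big\}.$$
Since $t_1\ge k_0L$, this grid has $O(k_0L^2)=O((q+L)L^2)$ batches. By Lemma 1, we may take the constant $\bar H_t=CdL^2$ in Lemma 2.

Given that the second largest of $K$ independent standard Gaussians equals $y$, the largest is a standard Gaussian conditioned to exceed $y$. Its density is at most $1+|y|$, by the Mills ratio bound. Hence $\mathbb P(\Delta_t\le\eta)\le C\sqrt L\,\eta/\sigma$ for every $\eta>0$.

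If $t_{m-1}\le B/\sigma$, the $t$-th summand in Lemma 2 is at most $\eta_t\le CL^2\sqrt{d/t}$. Otherwise it is at most $C\sqrt L\,\eta_t^2/\sigma\le CL^5d/B$. Summing over $t$ proves the claim. $\square$

### 4.3 Regret Analysis for the Lower Bound

We build a stationary process from about $d/K$ bumps per action. Each bump is almost invisible until shortly before its center.

*Proof of Theorem 2, Statement 2.* Let $N=d/(8K)$ and $c\le1/48$. Since $M\ge1$, we may assume $6L\le N$. Define
$$\psi(u)=\alpha\Big(\frac{\sin(u/L)}{u/L}\Big)^{L},$$
with $\alpha>0$ chosen so that $\int\psi^2=1$. On $[-1,1]$ we have $\psi^2\ge\alpha^2(1-\frac1{6L^2})^{2L}\ge\alpha^2/2$, so $\alpha\le1$.

The Fourier transform of $\psi$ is supported in $[-1,1]$. That of $y\mapsto\psi(u-y)\psi(v-y)$ is thus supported in $[-2,2]\subset(-2\pi,2\pi)$. Poisson summation gives
$$\sum_{j\in\mathbb Z}\psi(u-j)\psi(v-j)=\int\psi(u-y)\psi(v-y)\,dy,$$
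which depends only on $u-v$ and equals $1$ when $u=v$. So $\phi_j(s)=\psi(Ns/T-j)$ defines contexts satisfying both (1) and Assumption 1. Since $|\psi(u)|\le(L/|u|)^L$, for every $u$ we have
$$\sum_{j:|u-j|\ge3L}\psi(u-j)^2\le2\cdot9^{-L}\Big(1+\frac{3L}{2L-1}\Big)\le6\cdot9^{-L}\le\min\Big\{\frac1{100},\frac6{(KT)^2}\Big\}. \tag{2}$$

Let $h=\lceil6LT/N\rceil\le96KLT/d$. Fix a round $t$ and put $n=\max\{t-h,0\}$. Let $E_t$ be the event that no batch ends in $\{n+1,\dots,t-1\}$. Define $a'_t=a_t$ on $E_t$, and $a'_t=1$ otherwise. The contexts, the internal randomness and the first $n$ rewards determine the first grid point after $n$. They therefore determine $E_t$, and also $a'_t$.

Apply Lemma 3 to $a'_t$ with $\sigma=d^{-1/2}$. If $n=0$, take $J=\emptyset$. Otherwise take
$$J=\{j\in\mathbb Z:-3L<j<Nn/T+3L\},$$
so that $K|J|\le K(N+6L)\le d/4$. Every $j\in J$ is at distance at least $3L$ from $Nt/T$. Every $j\notin J$ is at distance at least $3L$ from $Ns/T$ for all $s\in[n]$. By (2),
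$$1-\zeta(t)\le\frac1{100},\qquad \sum_{s\le n}\zeta(s)\le\frac6{K^2T}.$$
Using $\bar G_K^2\le K$, $G_K\ge1/\sqrt\pi$ and $d\ge48KL$, the last term in Lemma 3 is at most $\sigma\sqrt{6/(dT)}\le\sigma G_K/10$. The expected regret of $a'_t$ is thus at least $0.3\,\sigma G_K$.

The regrets of $a_t$ and $a'_t$ differ by at most $2\max_b|x_{t,b}^\top\theta|\,\mathbf 1_{E_t^c}$. Each grid point makes $E_t$ fail for at most $h$ rounds, so $\sum_t\mathbb P(E_t^c)\le Mh\le96cT$. By the Cauchy–Schwarz inequality, the regret averaged over $\theta$ is at least
$$\sigma T\big(0.3\,G_K-2\bar G_K\sqrt{96c}\big).$$
A sufficiently small universal $c$ completes the proof. $\square$

### 4.4 Limits of Further Generalization

Assumption 1 requires both stationarity and joint Gaussianity. Neither suffices alone.

**Proposition 1.** Let $d\ge8K$, and fix an algorithm with a static grid of at most $M$ batches. There are two context processes, one jointly Gaussian and one strictly stationary, with the following properties. In each round the $K$ contexts are independent $\mathcal N(0,I/d)$ vectors, and
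$$\sup_\theta\mathbb E[R_T]\ge c\,T\sqrt{\frac{\log K}d}\,\min\Big\{1,\frac d{KM}\Big\}.$$

For $K=2$ and $M\ge d$, this is the term $T\sqrt d/M$ that Han et al. obtained for adversarial contexts.

*Proof.* Let $k=\lfloor d/(4K)\rfloor-1\ge d/(12K)$ and $h=\lceil T/k\rceil\le2T/k$. For $u\in\{0,\dots,h-1\}$, put $x_{t,a}=g_{\lfloor(t+u)/h\rfloor,a}$. This process is jointly Gaussian for fixed $u$, and strictly stationary for uniformly random $u$. It uses at most $k+1\le d/(4K)$ indices during the horizon.

Call a round $t$ of batch $m$ *fresh* if its index does not occur in $[t_{m-1}]$. Apply Lemma 3 for fixed $u$, with $\sigma=d^{-1/2}$ and with $J$ the set of indices occurring in $[t_{m-1}]$. It shows that a fresh round costs at least $G_K/(2\sqrt d)$.

For uniform $u$, round $t$ is fresh with probability at least $\min\{1,(t-t_{m-1})/h\}$. At least $T/2$ rounds have $t-t_{m-1}>T/(2M)$. The expected number of fresh rounds is therefore at least $\frac T2\min\{1,k/(4M)\}$. This proves the bound for random $u$, and hence for some fixed $u$. $\square$

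## 5 Conclusion

The doubly logarithmic batch count of Han et al. extends to Gaussian contexts with arbitrary stationary autocorrelation. Its unavoidable price is a factor of order $\lceil d/K\rceil$, and the extension fails without stationarity or without joint Gaussianity.

Two questions remain open. Our upper bounds use one autocorrelation for all coordinates, and we do not know whether they hold for general matrix-valued autocovariances. We have also determined the exact exponent only for static grids.

## Appendix A: Definitions and Auxiliary Results

We use three standard inequalities, valid for $u>0$.

- **(A1)** The smallest singular value of an $N\times d$ standard Gaussian matrix is at least $\sqrt N-\sqrt d-u$ with probability at least $1-e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).
- **(A2)** If $Y_s$ are independent positive semidefinite $d\times d$ matrices with $\|Y_s\|\le b$ and $\sum_s\mathbb EY_s=uI$, then $\sum_sY_s\succeq uI/2$ with probability at least $1-de^{-u/(8b)}$ (Tropp, 2012, Theorem 1.1).
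- **(A3)** $\mathbb P(\chi_d^2\ge2d+3u)\le e^{-u}$ (Laurent and Massart, 2000, Lemma 1).

The $dK$ coordinate processes of $(z_{t,a})$ are independent copies of a scalar Gaussian process $(Z_t)$ with autocorrelation $\rho$. For a fixed $n$, let $\Gamma=(\rho(s-s'))_{s,s'\in[n]}$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, which sum to $n$. Define
$$\mu_k=1+\sum_{j\ge k}\lambda_j,\qquad v_t(w)=\mathbb E\Big(Z_t-\sum_{s\le n}w_sZ_s\Big)^2\quad(w\in\mathbb R^n).$$
For each fixed $w$ and $t$, with probability at least $1-T^{-3}$,
$$H_n(t)\le2Kn\|w\|^2+CKn(d+L)\,v_t(w)\,\|S_n^{-1}\| . \tag{3}$$
To see this, let $X_a$ be the matrix with rows $z_{s,a}^\top$, $s\in[n]$. Since $X_a^\top X_a\preceq S_n$, we have $w^\top X_aS_n^{-1}X_a^\top w\le\|w\|^2$. The residual $z_{t,a}-X_a^\top w$ has law $\mathcal N(0,v_t(w)I)$. Now apply (A3) with $u=3L$ and a union bound over $a$.

## Appendix B: Proof of Main Lemmas

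### B.1 Proof of Lemma 1

Write $k=k_0$.

**Step 1: the smallest eigenvalue.** We show that $S_n\succeq K\mu_kI/8$ with probability at least $1-T^{-3}$. Put $\tau=\mu_k-1$. The claim is trivial if $\tau=0$, so assume $\tau>0$. In distribution,
$$S_n=KI+\sum_j\lambda_j\sum_ah_{j,a}h_{j,a}^\top,$$
with independent standard Gaussian vectors $h_{j,a}$.

The numbers $y_j=\min\{1,k\lambda_j/\tau\}$ sum to at least $k$: either the first $k$ all equal $1$, or those with $j\ge k$ sum to $k$. Thus $y$ dominates a point of $\{y'\in[0,1]^n:\sum_jy'_j=k\}$. Such a point is a convex combination $\sum_J\alpha_J\mathbf 1_J$ of indicators of $k$-element sets. Hence
$$\lambda_{\min}(S_n)\ge K+\frac\tau k\sum_J\alpha_J\,\lambda_{\min}\Big(\sum_{j\in J}\sum_ah_{j,a}h_{j,a}^\top\Big).$$
By (A1), each eigenvalue on the right is at least $Kk/4$, except with probability $e^{-Kk/32}$. By Markov's inequality, the failing sets have total weight at most $1/2$, except with probability $2e^{-Kk/32}\le T^{-3}$. This proves the claim.

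If $k=1$, then $\mu_1=n+1$, and (3) with $w=0$ proves the lemma. So assume $k\ge2$, in which case $100(d+L)\le Kk\le200(d+L)$.

**Step 2: prediction from noisy observations.** Let $\mu=\mu_k/k$ and $\tilde Z_s=Z_s+\sqrt\mu\,\xi'_s$, with independent standard Gaussians $\xi'_s$. Define
$$V_i(t)=\mu^{-1}\operatorname{Var}(Z_t\mid\tilde Z_1,\dots,\tilde Z_i).$$
Then $V_n(t)=\min_w\{\|w\|^2+v_t(w)/\mu\}$. By (3) and Step 1, $H_n(t)\le CKnV_n(t)$ with probability at least $1-2T^{-3}$. Since $d+L\le dL$, it suffices to prove $V_n(t)\le CkL/n$.

Factor the determinant into conditional variances, and treat the indices $j<k$ and $j\ge k$ separately. This gives
$$\sum_{i=0}^{n-1}\log\big(1+V_i(i+1)\big)=\log\det(I+\Gamma/\mu)\le k\log(1+nk)+k\le CkL .$$
By stationarity, $V_i(i+1)$ is nonincreasing in $i$. So for all $i\ge(n-1)/2$,
$$\log\big(1+V_i(i+1)\big)\le\delta:=2CkL/n .$$
Since $n\ge kL$, the number $\delta$ is bounded by a universal constant, and $V_i(i+1)\le C\delta$ for these $i$.

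If $t\le n$, one side of $t$ contains $i\ge(n-1)/2$ points of $[n]$. Stationarity and time reversal give $V_n(t)\le V_i(i+1)\le C\delta$.

If $t>n$, Gaussian conditioning and the Cauchy–Schwarz inequality give, for $n\le i<t-1$,
$$V_{i+1}(t)\ge V_i(t)-\frac{V_i(t)V_i(i+1)}{1+V_i(i+1)}\ge e^{-\delta}V_i(t).$$
Hence $V_n(t)\le e^{\delta(t-n)}V_{t-1}(t)\le C\delta$, because $t-n\le n/(kL)$. $\square$

### B.2 Proof of Lemma 2

Let $W_t=\max_{a,b}(x_{t,a}-x_{t,b})^\top\theta$ and $\pi_t=\min\{1,B/(16t\sigma\sqrt L)\}$. For $n\ge t_1$,
$$n\pi_n\ge\frac{\min\{n,B/\sigma\}}{16\sqrt L}\ge\frac{d\sqrt T}{16\sqrt L}. \tag{4}$$

**Step 1: the good event.** We claim that, with probability at least $1-C/T$, the following hold for all rounds $t$ of all batches $m\ge2$, where $n=t_{m-1}$:

- (i) $W_t\le8\sigma\sqrt L$ and $H_n(t)\le\bar H_t$;
- (ii) $|x_{t,a}^\top(\hat\theta-\theta)|\le\varepsilon_t$ for all $a$;
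- (iii) $I+\sum_{s\le n:\,U_s\le\pi_n}z_{s,b_s}z_{s,b_s}^\top\succeq\frac{\pi_n}{2K}S_n$.

Item (i) follows from Gaussian tails and the hypothesis on $\bar H_t$.

For (ii), condition on the contexts and all $(U_s,b_s)$. For each of the at most $T$ possible sets $D$, form the estimator with responses $x_{s,b_s}^\top\theta+\xi_s$. Its error at $x$ is
$$-x^\top A^{-1}\theta+\sum_{s\in D}x^\top A^{-1}x_{s,b_s}\,\xi_s .$$
The first term has modulus at most $(x^\top A^{-1}x)^{1/2}$. The second is sub-Gaussian with variance proxy at most $x^\top A^{-1}x$. The algorithm uses one of these estimators, so (ii) fails with probability at most $2KT^2e^{-8L}$.

For (iii), Lemma 1 gives $\max_{s\le n}H_n(s)\le CdL^2$ with probability at least $1-2T^{-2}$. Condition on such contexts, and put
$$Y_s=S_n^{-1/2}\Big(\mathbf 1\{U_s\le\pi_n\}\,z_{s,b_s}z_{s,b_s}^\top+\frac{\pi_n}nI\Big)S_n^{-1/2}.$$
These matrices are independent, with $\sum_s\mathbb EY_s=(\pi_n/K)I$ and $\|Y_s\|\le CdL^2/(Kn)$. By (A2) and (4), item (iii) fails with conditional probability at most $d\exp(-c\sqrt T/L^{5/2})\le T^{-2}$, provided $C_0$ is large. A union bound over batches proves the claim.

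By the Cauchy–Schwarz inequality, the complement of the good event contributes at most $2T\sigma\bar G_K\sqrt{C/T}\le CLB$ to the expected regret. The first batch contributes at most $G_Kt_1/\sqrt d$.

**Step 2: the widths.** On the good event, $|\hat W_t-W_t|\le2\varepsilon_t$. If $\hat W_t>4\varepsilon_t$, then $\hat W_t/2\le W_t\le2\hat W_t$, so that
$$p_t\ge\pi_t,\qquad p_tW_t\le2B/t .$$
In all other rounds $p_t=1$. Hence $\min_{s\le n}p_s\ge\pi_n$, and $D$ contains the index set in (iii). Since $\Sigma^{-1}\succeq I$, we obtain $x_{t,a}^\top A^{-1}x_{t,a}\le2H_n(t)/(n\pi_n)$. Together with (4), this gives $6\varepsilon_t\le\eta_t$.

**Step 3: the regret.** Consider first the rounds with $\hat W_t>4\varepsilon_t$ and $U_t\le p_t$. The variable $U_t$ is independent of $(p_t,W_t)$. On the good event, these rounds therefore contribute at most
$$\sum_t\mathbb E\big[W_t\mathbf 1\{U_t\le p_t\}\mathbf 1\{p_tW_t\le2B/t\}\big]\le\sum_t\frac{2B}t\le CLB .$$
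In every other round after the first batch, either $W_t\le6\varepsilon_t$, or the action is greedy and loses at most $2\varepsilon_t$. The regret is then at most $\eta_t$, and it is zero unless $\Delta_t\le\eta_t$. $\square$

## Appendix C: Proof of Theorem 1, Statement 1

### C.1 Extrapolating a Stationary Process

The first lemma is a discrete Turán-type inequality, which we prove for completeness.

**Lemma 4.** Let $f(s)=\sum_{j=1}^kc_je^{\mathrm i\omega_js}$ with real $\omega_j$, and let $t>n\ge4k$ be integers. Then
$$|f(t)|^2\le C_k\Big(\frac tn\Big)^{2k-2}\frac1n\sum_{s=1}^n|f(s)|^2 .$$

*Proof.* For an integer $h$, let $E$ be the shift $Ef(s)=f(s+h)$, and put $y_j=e^{\mathrm i\omega_jh}$. Then $\prod_j(E-y_j)f=0$. This polynomial in $E$ has constant term of modulus one and coefficients of modulus at most $2^k$. Hence $|f(s)|\le2^k\sum_{j=1}^k|f(s+jh)|$.

For $s\in[n]$, square this inequality and average over $1\le|h|\le n/(2k)$, taking $h>0$ if $s\le n/2$ and $h<0$ otherwise. For each $j$, the points $s+jh$ are distinct and lie in $[n]$. Therefore
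$$\max_{s\in[n]}|f(s)|^2\le\frac{C_k}n\sum_{s=1}^n|f(s)|^2 .$$

Next take $h=\lfloor n/k\rfloor$, and write $t=s+\ell h$ with $s\in[h]$ and $1\le\ell\le2kt/n$. Newton's interpolation formula gives
$$E^\ell f=\sum_{i=0}^{k-1}\alpha_i\prod_{j\le i}(E-y_j)f,$$
where $\alpha_i$ is the sum of all $\binom\ell i$ monomials of degree $\ell-i$ in $y_1,\dots,y_{i+1}$. Evaluated at $s$, the right side involves only points of $[n]$. Hence $|f(t)|\le k(2\ell)^{k-1}\max_{[n]}|f|$. $\square$

**Lemma 5.** Let $k\ge1$ and $t>n\ge4k$. For every $\rho$, there is $w\in\mathbb R^n$ with
$$\|w\|^2\le\frac{C_k}n\Big(\frac tn\Big)^{2k-4},\qquad v_t(w)\le\frac{C_k\,\mu_k}n\Big(\frac tn\Big)^{2k-2}.$$

*Proof.* For $k=1$, take $w=0$. Let $k\ge2$. If $\lambda_{k-1}=0$, then $\mu_k=\mu_{k-1}$, and the claim follows from the case $k-1$. So assume $\lambda_{k-1}>0$.

By Herglotz's theorem, $\rho(s)=\int e^{\mathrm i\omega s}\,d\nu(\omega)$ for a probability measure $\nu$. Let $f_\omega=(e^{\mathrm i\omega s})_{s\in[n]}$, and let $\mathrm{Gr}(\omega_1,\dots,\omega_k)$ be the Gram determinant of $f_{\omega_1},\dots,f_{\omega_k}$. The Cauchy–Binet and Andréief identities give
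$$\int\mathrm{Gr}(\omega_1,\dots,\omega_k)\,d\nu^{\otimes k}=k!\sum_{|J|=k}\det\Gamma_{J,J}=k!\,\mathsf e_k,$$
where $\mathsf e_k$ is the $k$-th elementary symmetric polynomial in the $\lambda_j$. Every $k$-element index set has largest element at least $k$, so $\mathsf e_k\le\mathsf e_{k-1}\mu_k$.

Let $F$ be the span of $f_{\omega_1},\dots,f_{\omega_{k-1}}$. Then
$$\mathrm{Gr}(\omega_1,\dots,\omega_{k-1},\omega)=\mathrm{Gr}(\omega_1,\dots,\omega_{k-1})\operatorname{dist}(f_\omega,F)^2 .$$
Average over $\omega_1,\dots,\omega_{k-1}$, with density proportional to their Gram determinant. We find frequencies whose vectors are linearly independent and satisfy
$$\int\operatorname{dist}(f_\omega,F)^2\,d\nu(\omega)\le k\,\mathsf e_k/\mathsf e_{k-1}\le k\mu_k . \tag{5}$$

For $y\in\mathbb C^n$, write its orthogonal projection onto $F$ as $\sum_jc_jf_{\omega_j}$, and put $\Lambda(y)=\sum_jc_je^{\mathrm i\omega_jt}$. This linear functional has the form $\Lambda(y)=\sum_sw_sy_s$. Lemma 4 with $k-1$ terms gives the bound on $\|w\|$.

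For $y=f_\omega$, the function $s\mapsto e^{\mathrm i\omega s}-\sum_jc_je^{\mathrm i\omega_js}$ has $k$ terms, and its norm on $[n]$ is $\operatorname{dist}(f_\omega,F)$. By Lemma 4,
$$\Big|e^{\mathrm i\omega t}-\sum_sw_se^{\mathrm i\omega s}\Big|^2\le\frac{C_k}n\Big(\frac tn\Big)^{2k-2}\operatorname{dist}(f_\omega,F)^2 .$$
The $\nu$-integral of the left side is $\mathbb E|Z_t-\sum_sw_sZ_s|^2$, so (5) gives the second bound. Replacing $w$ by its real part preserves both bounds. $\square$

### C.2 Inverse Moments of the Design

**Lemma 6.** Let $q<n\le T$ and $Q_i=1/(S_n^{-1})_{ii}$. Let $\mathcal F_i$ be generated by all coordinates of all the $z_{t,a}$ other than the $i$-th. Then
$$\mathbb E[Q_i^{-1/2}\mid\mathcal F_i]\le\frac{CL}{\sqrt{\mu_q}},\qquad \mathbb E[Q_i^{-1}\mid\mathcal F_i]\le\frac{CL}{\sqrt{\mu_q\mu_{q+1}}}.$$

*Proof.* Form the $Kn\times d$ matrix with rows $z_{s,a}^\top$. Let $y$ be its $i$-th column, and let $\Pi$ project onto the orthogonal complement of its other columns. Then
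$$Q_i=\min\{v^\top S_nv:v_i=1\}\ge1+\|\Pi y\|^2 .$$
The vector $y$ has law $\mathcal N(0,I_K\otimes\Gamma)$ and is independent of $\mathcal F_i$.

By Cauchy interlacing, the eigenvalues of $\Pi(I_K\otimes\Gamma)\Pi$ dominate those of $I_K\otimes\Gamma$ with the largest $d-1$ removed. Since $d\le Kq$ and $K\ge2$, the remaining list contains at least one copy of $\lambda_q$ and two copies of each $\lambda_j$ with $j>q$. For $u>0$, it follows that
$$\begin{aligned}\mathbb E[e^{-Q_i/u}\mid\mathcal F_i]&\le e^{-1/u}\prod_{j\ge q}\Big(1+\frac{2\lambda_j}u\Big)^{-1/2}\prod_{j>q}\Big(1+\frac{2\lambda_j}u\Big)^{-1/2}\\&\le\Big(1+\frac{\mu_q}u\Big)^{-1/2}\Big(1+\frac{\mu_{q+1}}u\Big)^{-1/2}.\end{aligned}$$
By Markov's inequality,
$$\mathbb P(Q_i\le u\mid\mathcal F_i)\le e\min\Big\{\sqrt{u/\mu_q},\;u/\sqrt{\mu_q\mu_{q+1}}\Big\}.$$
Integrating these tails, with $Q_i\ge1$ and $1\le\mu_{q+1}\le\mu_q\le T+1$, gives both claims. $\square$

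### C.3 Regret Analysis

Constants now depend on $d$ and $K$, so we may assume that $T$ is large. Write $\gamma=\gamma_M$. Run Algorithm 1 with
$$B=\sqrt d\,T^\gamma,\qquad t_m=\min\Big\{T,\big\lceil d\,T^{\gamma(2-\beta^{m-1})}\big\rceil\Big\},$$
omitting empty batches. Then $t_M=T$ and $d\sqrt T\le t_1\le CT^\gamma$. Since $q-1/2=q\beta$ and $2q(1-\beta)=1$, every nonempty batch $m\ge2$ satisfies
$$\Psi_m:=t_m^q/t_{m-1}^{q-1/2}\le CT^\gamma . \tag{6}$$

Fix a round $t$ of such a batch, and put
$$n=t_{m-1},\qquad u=t_m/n,\qquad \mu=\min\{\mu_q,u^2\mu_{q+1}\}.$$
Apply Lemma 5 with $k=q$ or $k=q+1$, according to which term attains this minimum. By (3) and $\|S_n^{-1}\|\le\operatorname{tr}S_n^{-1}=\sum_iQ_i^{-1}$, we may take
$$\bar H_t=CL\,u^{2q-2}\Big(1+\mu\sum_{i=1}^dQ_i^{-1}\Big)\ge1$$
in Lemma 2. We bound the $t$-th summand there in two cases.

**Case 1: $n\le B/\sigma$.** Since $\mu\le\mu_q$, the first bound of Lemma 6 gives
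$$\mathbb E[\eta_t]\le CL^{5/2}u^{q-1}/\sqrt n .$$
The batch therefore contributes at most $CL^{5/2}\Psi_m$.

**Case 2: $n>B/\sigma$.** Now $\eta_t^2=CL^2\sigma\bar H_t/B$. The law of $(z_{s,a})$ is invariant under a common rotation, and $\bar H_t$ depends on the contexts only through $\operatorname{tr}S_n^{-1}$. We may therefore choose coordinates in which $\Sigma^{1/2}\theta$ is $\sigma$ times the first basis vector.

If $\Delta_t\le\eta_t$, then $\sigma|\delta_1|\le\eta_t$ for one of the vectors $\delta=z_{t,a}-z_{t,b}$ with $a\ne b$. Fix such a pair, and let $\ell=(\delta_1^2+\delta_2^2)^{1/2}$. Rotate all the $z_{s,a}$ by one independent uniform angle $\varphi$ in the first two coordinates. This preserves their joint law and leaves $\eta_t$ and $\ell$ unchanged. Since $\mathbb P(|\cos\varphi|\le x)\le x$ and $\eta_t/\sigma\ge1/T$,
$$\mathbb E\big[\eta_t\mathbf 1\{\sigma|\delta_1|\le\eta_t\}\big]\le\mathbb E\Big[\eta_t\min\Big\{1,\frac{\eta_t}{\sigma\ell}\Big\}\Big]\le\frac{CL^2}B\,\mathbb E\Big[\frac{\bar H_t}{\max\{\ell,1/T\}}\Big].$$

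For each $i$, choose $j\in\{1,2\}\setminus\{i\}$. Then $\ell\ge|\delta_j|$, the variable $\delta_j\sim\mathcal N(0,2)$ is $\mathcal F_i$-measurable, and $\mathbb E[1/\max\{|\delta_j|,1/T\}]\le CL$. Also $\mu\le u\sqrt{\mu_q\mu_{q+1}}$. The second bound of Lemma 6 thus gives
$$\mathbb E\Big[\frac{\bar H_t}{\max\{\ell,1/T\}}\Big]\le CL^3u^{2q-1}.$$
Summing over pairs and rounds, the batch contributes at most
$$CL^5\,t_mu^{2q-1}/B=CL^5\,\Psi_m^2/B .$$

By (6), each batch contributes at most $CL^5T^\gamma$ in either case. Lemma 2 now gives $\mathbb E[R_T]\le CML^5T^\gamma$. $\square$
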